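# The Limits of Consistent Estimation of Maximum Points under Upper Semicontinuity

Claude

*Autonomous unpublished manuscript*

The consistency theorem for families of reversed submartingales places the accumulation points of approximating maximums in the set $M$ of maximum points of the information function. We exhibit two i.i.d. models, with indicator criteria and unrestricted laws, in which this conclusion is optimal among all estimators. In the first, the probability of a random linear inequality is maximized over an infinite-dimensional compact convex set. In the second, the probability that a random function from a non-quasianalytic class is non-negative is maximized over time. In both models a function of $M$, defined at least on all one-point sets, can be estimated consistently if and only if a continuous function of an approximating maximum estimates it. Every estimator that is consistent whenever the maximum point is unique accumulates at all points of $M$, under some law with any prescribed compact $M$. If $M$ is one point, the law can be chosen so that no normalization of the error has a non-degenerate limit distribution. The restrictions on the models are sharp: in finite dimension, and in quasianalytic classes, $M$ itself can be estimated.

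*AMS subject classifications.* Primary 62G05, 62G20. Secondary 60D05, 60G42, 62G10.

*Key words and phrases:* Information function, approximating maximum, accumulation point, hidden peak, Baire category, maximum score, random covering, quasianalytic class.

## 1. Introduction

**1.** Let $S$ be a standard Borel space and $(\Theta,d)$ a compact metric space. By a *criterion* we mean a jointly measurable map $h:S\times\Theta\to[0,1]$ that is upper semicontinuous in $\theta$ for every $x\in S$. Given i.i.d. observations $X_1,X_2,\dots$ with unknown law $\mu$, put:

$$h_n(\theta)=\frac1n\sum_{j=1}^n h(X_j,\theta),\quad I_\mu(\theta)=\int h(x,\theta)\,\mu(dx),\quad \beta_\mu=\max_\Theta I_\mu,\quad M_\mu=\{I_\mu=\beta_\mu\}.\tag{1.1}$$

The *information function* $I_\mu$ is upper semicontinuous by Fatou's lemma, so $M_\mu$ is non-empty and compact.

These averages are the simplest of the families of reversed submartingales studied by Peskir [15], whose aim is to find the maximum points of $I_\mu$ from $h_n$. Random points $\hat\theta_n$ are called *approximating maximums* if $\liminf_n h_n(\hat\theta_n)\ge\beta_\mu$ a.s. Theorem 3.3 of [15], which extends results of Wald [18] and Hoffmann-Jørgensen [9], applies to every criterion and every law. For all approximating maximums it gives:

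$$d(\hat\theta_n,M_\mu)\to0\qquad P_\mu\text{-a.s.}\tag{1.2}$$

**2.** Statement (1.2) does not make $\hat\theta_n$ converge, recover the whole of $M_\mu$, or bound the error. One may hope to obtain these by relaxing or penalizing the maximization, or by a different method altogether. We show that this is impossible in the following models, where $\mu$ ranges over all laws.

(1.3) *Linear inequalities.* $\Theta$ is an infinite-dimensional compact convex subset of a separable real Hilbert space $H$, and $h((a,b),\theta)=1\{\langle a,\theta\rangle\ge b\}$ for $(a,b)\in H\times\mathbf R$. This is a criterion of maximum score type [14], with ties counted as successes.

(1.4) *Maximization over time.* $\Theta=[0,1]$ and $h(x,t)=1\{x(t)\ge0\}$, where $x$ belongs to a non-quasianalytic Denjoy–Carleman class, such as a Gevrey class of order $s>1$.

For both models we prove the following statements.

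(1.5) A function $\Psi$ of $M_\mu$, whose domain contains all one-point sets, is consistently estimable if and only if some continuous function on $\Theta$ is identically $\Psi(F)$ on each set $F$ of the domain. In particular, no non-constant function of $M_\mu$ is estimable under all laws.

(1.6) Let an estimator be consistent whenever the maximum point is unique, and let $F\subset\Theta$ be non-empty and compact. Then there is a law with $I_\mu$ continuous and $M_\mu=F$, under which the estimator a.s. accumulates at every point of $F$.

(1.7) If $F$ is one point, this law can be chosen so that no normalization of the error has a non-degenerate limit distribution. It can also be chosen so that a given vanishing error bound, even one computed from the data, fails with probability tending to one along a subsequence.

Thus (1.2) already yields everything that is estimable in the sense of (1.5). By (1.7), the asymptotic normality raised at the end of [15] cannot be obtained from the hypotheses of its Theorem 3.3 and smoothness of $I_\mu$, by any estimator that retains (1.2).

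**3.** The restrictions in (1.3) and (1.4) are exact. If $\Theta$ is finite-dimensional, or if the class is quasianalytic, then $M_\mu$ can be estimated in the Hausdorff metric, and a single estimator converges to a point of $M_\mu$ under every law. We also show that this is possible for all criteria on a given $\Theta$ precisely when $\Theta$ is countable.

**4.** Estimation of $M_\mu$ by level sets of $h_n$ was developed by Chernozhukov, Hong and Tamer [3], and for Fréchet means by Schötz [16] and by Blanchard and Jaffe [2]. These constructions use control of the speed at which $h_n$ approaches $I_\mu$. Our positive results are variants of them and serve to locate the boundary.

The existence of consistent procedures was studied by Le Cam and Schwartz [13], Dembo and Peres [4], and Devroye and Lugosi [6]. The closest negative result known to us is in [4]: one cannot decide, with finitely many errors, whether an integrable law has mean zero. This amounts to detecting a tie between two parameter values. That obstruction comes from heavy tails, and it disappears for bounded criteria on countable sets. The theorems of Bahadur and Savage [1] and Donoho [7] concern statements valid uniformly in $\mu$, whereas we require only convergence for each $\mu$ separately. Arbitrarily slow rates are familiar from Devroye [5].

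We borrow the use of category and of indistinguishable mixtures from this literature. The construction for (1.4) uses Dvoretzky's random covering [8] and the second moment method of Billard and Kahane (see [11]). We have not found (1.5)–(1.7) in earlier work.

**5.** Section 2 isolates the mechanism, which is a peak of $I_\mu$ at a random point that can be removed without a sample of given size noticing. Section 3 derives the estimability theorems. Section 4 verifies their hypotheses in the two models.

## 2. Accumulation points of arbitrary estimators

**1.** A *statistic* $T_n$ is a Borel function of $X_1,\dots,X_n$, so it may use more than $h_n$. We write $\|\cdot\|$ for the total variation norm of a measure, $b(\theta,r)$ for an open ball, and $K(\Theta)$ for the space of non-empty compact subsets of $\Theta$ with the Hausdorff metric $d_H$. Throughout, $(Y,\rho)$ is a separable metric space, and we may assume $\rho\le1$.

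A criterion is said to have *hidden peaks* if there are constants $c\ge0$, $\gamma>0$ and laws $\nu_\xi$, $\nu_{\xi,m}$ ($m\ge1$), measurable in $\xi\in\Theta$, such that:

(2.1) $I_{\nu_\xi}=c+\gamma1_{\{\xi\}}$ and $I_{\nu_{\xi,m}}\equiv c$ for all $\xi$ and $m$;

(2.2) every non-empty open subset of $\Theta$ carries a probability measure $\pi$ satisfying

$$\lim_{m\to\infty}\Big\|\int\nu_{\xi,m}^{\,n}\,\pi(d\xi)-\int\nu_\xi^{\,n}\,\pi(d\xi)\Big\|=0\qquad\text{for all }n\ge1.$$

Such a $\pi$ is called *hiding*. A point mass is not hiding, since $\|\nu_{\xi,m}-\nu_\xi\|\ge\gamma$. Hence $\Theta$ has no isolated points. We say that measures $\pi_k$ *shrink to* $\theta$ if they are carried by balls $b(\theta,r_k)$ with $r_k\to0$.

A criterion is called *full* if:

(2.3) every $F\in K(\Theta)$ equals $M_\mu$ for some law $\mu$ with continuous $I_\mu$.

**2.** Suppose that $h$ has hidden peaks, and let $\mathcal N$ be the closed convex hull of the laws $\nu_{\xi,m}$ in total variation. Then $I_\nu\equiv c$ for all $\nu\in\mathcal N$. For a law $\mu_0$ and $0<\alpha<1$ define:

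$$\mathcal P(\mu_0,\alpha)=\{(1-\alpha)\mu_0+\alpha\nu\mid\nu\in\mathcal N\}.\tag{2.4}$$

All members of this class have the same information function $(1-\alpha)I_{\mu_0}+\alpha c$, and thus the same set of maximum points $M_{\mu_0}$. The class is complete in total variation. A property holds for *typical* $\mu\in\mathcal P(\mu_0,\alpha)$ if it holds on a dense $G_\delta$ subset. By Baire's theorem, countably many such properties hold simultaneously for typical $\mu$.

**Proposition 2.1**

*Suppose that $h$ has hidden peaks, $I_{\mu_0}$ is continuous, and $0<\alpha<1$. Let hiding measures $\pi_k$ shrink to a point of $M_{\mu_0}$. Let $\varphi_{n,k}:S^n\to[0,1]$ and $q_k:\Theta\to[0,1]$ be Borel functions such that for every $k$:*

$$\liminf_{n\to\infty}E_\mu\varphi_{n,k}\ge q_k(\xi)\qquad\text{whenever }M_\mu=\{\xi\}.\tag{2.5}$$

*Then for typical $\mu\in\mathcal P(\mu_0,\alpha)$ we have:*

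$$\limsup_{n,k\to\infty}E_\mu\varphi_{n,k}\ \ge\ p:=\limsup_{k\to\infty}\int q_k\,d\pi_k.\tag{2.6}$$

**Proof.** Let $O_N$ consist of those $\mu\in\mathcal P(\mu_0,\alpha)$ for which $E_\mu\varphi_{n,k}>p-1/N$ for some $n,k\ge N$. This set is open, because $\|\mu^n-\tilde\mu^n\|\le n\|\mu-\tilde\mu\|$. Since (2.6) holds on $\bigcap_NO_N$, it suffices to show that $O_N$ is dense.

Fix $\mu=(1-\alpha)\mu_0+\alpha\nu$ and $0<\varepsilon<1$, and put:

$$\sigma=(1-\alpha)\mu_0+\alpha(1-\varepsilon)\nu,\qquad\mu_\xi=\sigma+\alpha\varepsilon\nu_\xi,\qquad\mu_{\xi,m}=\sigma+\alpha\varepsilon\nu_{\xi,m}.$$

Each $\mu_{\xi,m}$ lies in $\mathcal P(\mu_0,\alpha)$, within distance $2\varepsilon$ of $\mu$. We shall find one of them in $O_N$.

Choose $k\ge N$ such that $\int q_k\,d\pi_k>p-1/N$ and $I_{\mu_0}>\beta_{\mu_0}-\alpha\varepsilon\gamma$ on a ball carrying $\pi_k$. By (2.1):

$$I_{\mu_\xi}=(1-\alpha)I_{\mu_0}+\alpha c+\alpha\varepsilon\gamma1_{\{\xi\}}.$$

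Hence $M_{\mu_\xi}=\{\xi\}$ for all $\xi$ in that ball. By (2.5) and Fatou's lemma there is $n\ge N$ with:

$$\int E_{\mu_\xi}\varphi_{n,k}\ \pi_k(d\xi)>p-1/N.$$

Keep this $n$ fixed, and expand the product measure over subsets $J$ of the coordinates:

$$\mu_\xi^{\,n}=\sum_{J\subset\{1,\dots,n\}}(\alpha\varepsilon)^{|J|}\ \nu_\xi^{\,J}\otimes\sigma^{J^c}.$$

The same expansion holds for $\mu_{\xi,m}^{\,n}$. As $\sigma$ does not depend on $\xi$, we may apply (2.2) term by term. It shows that $\int\mu_{\xi,m}^{\,n}\,d\pi_k\to\int\mu_\xi^{\,n}\,d\pi_k$ in total variation. Thus $\int E_{\mu_{\xi,m}}\varphi_{n,k}\,d\pi_k>p-1/N$ for large $m$, and so $\mu_{\xi,m}\in O_N$ for some $\xi$. □

When $\varphi_{n,k}$ and $q_k$ do not depend on $k$, we omit this index.

**3.** Remark 2.1 of [15] describes the points at which *some* sequence of approximating maximums accumulates. The next theorem gives points at which *every* consistent estimator must accumulate. No regularity of $\psi$ is assumed.

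**Theorem 2.2**

*Suppose that $h$ is full and has hidden peaks. Let $\psi:\Theta\to Y$ be a map, and let $T_n$ be statistics such that $T_n\to\psi(\theta)$ in $P_\mu$-probability whenever $M_\mu=\{\theta\}$. Then:*

(2.7) *$\psi$ is continuous.*

*Moreover, if $I_{\mu_0}$ is continuous and $0<\alpha<1$, then for typical $\mu\in\mathcal P(\mu_0,\alpha)$ we have:*

(2.8) *for each $\theta\in M_\mu$, a subsequence of $T_n$ converges to $\psi(\theta)$ in $P_\mu$-probability;*

(2.9) *$P_\mu$-a.s., all points of $\psi(M_\mu)$ are accumulation points of $\{T_n\}$.*

**Proof.** (2.7): For each $y\in Y$ the function $\rho(\psi(\xi),y)=\lim_nE_{\nu_\xi}\rho(T_n,y)$ is Borel in $\xi$. Fix $\theta$, and use (2.3) to choose $\mu_1$ with $I_{\mu_1}$ continuous and $M_{\mu_1}=\{\theta\}$. Apply Proposition 2.1 to $\mathcal P(\mu_1,1/2)$, with $\varphi_n=\rho(T_n,\psi(\theta))$ and $q=\rho(\psi(\cdot),\psi(\theta))$. Every law in this class has $M_\mu=\{\theta\}$, so the left side of (2.6) is zero. Consequently:

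$$\int\rho(\psi(\xi),\psi(\theta))\,\pi_k(d\xi)\to0\tag{2.10}$$

for every sequence of hiding measures shrinking to $\theta$.

Now let $\theta_k\to\theta$. By (2.10) at the point $\theta_k$, there is a hiding measure $\pi_k$ on $b(\theta_k,1/k)$ with $\int\rho(\psi,\psi(\theta_k))\,d\pi_k<1/k$. These measures shrink to $\theta$. Therefore:

$$\rho(\psi(\theta_k),\psi(\theta))\le\frac1k+\int\rho(\psi,\psi(\theta))\,d\pi_k\to0.$$

(2.8): For $\theta\in M_{\mu_0}$, apply Proposition 2.1 with $\varphi_n=1-\rho(T_n,\psi(\theta))$, $q=1-\rho(\psi(\cdot),\psi(\theta))$, and hiding measures shrinking to $\theta$. Here $p=1$ by (2.10). Hence $\liminf_nE_\mu\rho(T_n,\psi(\theta))=0$ for typical $\mu$. For typical $\mu$ this holds at all points of a countable dense subset of $M_{\mu_0}$, and it extends to the whole set by (2.7).

(2.9): For each point of that countable set, pass to an a.s. convergent subsequence. The claim follows because the set of accumulation points is closed and $\psi$ is continuous. □

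**Remark 2.1**

Take $\psi(\theta)=\theta$. If an estimator satisfies (1.2) under every law, then for typical $\mu\in\mathcal P(\mu_0,\alpha)$ its set of accumulation points is a.s. *exactly* $M_\mu$. If $M_\mu$ has at least two points, then by (2.8) the estimator does not converge even in distribution.

## 3. Estimability theorems

**1.** We first determine which functions of $M_\mu$ can be estimated. We use the fact that a Borel subset of $S^n\times\Theta$ with compact sections defines a Borel map into the compact subsets of $\Theta$ and has a Borel uniformization [12, Theorem 28.8]. In particular, $h_n^*=\max_\Theta h_n$ is a statistic, and some statistic maximizes $h_n$.

**Theorem 3.1 (Estimable Functions of the Set of Maximum Points)**

*Suppose that $h$ is full and has hidden peaks. Let $\mathcal K\subset K(\Theta)$ contain all one-point sets, and let $\Psi:\mathcal K\to Y$ be any map. The following statements are equivalent:*

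(3.1) *There are statistics $T_n$ with $T_n\to\Psi(M_\mu)$ in $P_\mu$-probability whenever $M_\mu\in\mathcal K$.*

(3.2) *There is a continuous $\psi:\Theta\to Y$ with $\psi(\theta)=\Psi(F)$ for all $F\in\mathcal K$ and $\theta\in F$.*

(3.3) *There is a continuous $\psi:\Theta\to Y$ with $\psi(\hat\theta_n)\to\Psi(M_\mu)$ $P_\mu$-a.s., for all approximating maximums $\hat\theta_n$, whenever $M_\mu\in\mathcal K$.*

**Proof.** (3.1) ⇒ (3.2): The map $\psi(\theta)=\Psi(\{\theta\})$ is continuous by (2.7). Given $F\in\mathcal K$, choose $\mu_0$ by (2.3) and take a typical $\mu\in\mathcal P(\mu_0,1/2)$. Then $T_n\to\Psi(F)$ in probability, while by (2.8) a subsequence converges to $\psi(\theta)$ for each $\theta\in F$.

(3.2) ⇒ (3.3): This follows from (1.2) and the uniform continuity of $\psi$.

(3.3) ⇒ (3.1): Apply $\psi$ to a statistic maximizing $h_n$. □

**Remark 3.1**

If $\mathcal K$ also contains all two-point sets, then (3.2) forces $\Psi$ to be constant. Thus neither $M_\mu$, nor its diameter, nor its number of points can be estimated, even when it is known that there are at most two maximum points.

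**2.** We next consider a unique maximum point. The typical sets below depend on the procedure in question.

**Theorem 3.2**

*Suppose that $h$ has hidden peaks, $I_{\mu_0}$ is continuous, $M_{\mu_0}=\{\theta_0\}$, and $0<\alpha<1$.*

(3.4) *Let tests $\varphi_n$ satisfy $\liminf_nE_\mu\varphi_n\ge p$ whenever $M_\mu$ is a single point other than $\theta_0$. Then $\limsup_nE_\mu\varphi_n\ge p$ for typical $\mu\in\mathcal P(\mu_0,\alpha)$.*

*Suppose further that statistics $T_n$ with values in $\Theta$ converge to $\theta$ in $P_\mu$-probability whenever $M_\mu=\{\theta\}$.*

(3.5) *Let statistics $R_n\ge0$ tend to zero in probability whenever the maximum point is unique. Then for typical $\mu\in\mathcal P(\mu_0,\alpha)$:*

$$\limsup_{n\to\infty}P_\mu\{d(T_n,\theta_0)>R_n\}=1.$$

(3.6) *For typical $\mu\in\mathcal P(\mu_0,\alpha)$ there are no constants $a_n>0$, even depending on $\mu$, for which $a_nd(T_n,\theta_0)$ converges in distribution to a finite non-constant random variable.*

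**Proof.** (3.4): Apply Proposition 2.1 with $q=p\,1_{\Theta\setminus\{\theta_0\}}$ and hiding measures on the non-empty open sets $b(\theta_0,1/k)\setminus\{\theta_0\}$.

(3.5): The tests $1\{d(T_n,\theta_0)>R_n\}$ satisfy (3.4) with $p=1$.

(3.6): Choose $\xi_k$ with $0<d_k:=d(\xi_k,\theta_0)\to0$, and put $G_k=b(\xi_k,d_k/k)$. Apply Proposition 2.1 with $\varphi_{n,k}=1\{T_n\in G_k\}$, $q_k=1_{G_k}$, and hiding measures on $G_k$. For typical $\mu$ we obtain $n_j,k_j\to\infty$ with $P_\mu\{T_{n_j}\in G_{k_j}\}\to1$. Hence:

$$d(T_{n_j},\theta_0)/d_{k_j}\to1\qquad\text{in }P_\mu\text{-probability}.$$

If $a_nd(T_n,\theta_0)$ has a finite limit in distribution, then the numbers $a_{n_j}d_{k_j}$ are bounded. Passing to a subsequence along which they converge, we see that the limit is constant. □

**3.** We turn to the opposite situation. Call $h$ *solvable* on a class $\mathcal Q$ of laws if there are statistics $\hat M_n\in K(\Theta)$ and $\hat\theta_n\in\Theta$ such that for all $\mu\in\mathcal Q$:

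(3.7) for each $\theta\in M_\mu$, a.s. $\theta\in\hat M_n$ for all large $n$;

(3.8) $d_H(\hat M_n,M_\mu)\to0$ a.s.;

(3.9) $\hat\theta_n\in\hat M_n$, and $\hat\theta_n$ converges a.s. to a non-random point of $M_\mu$.

If $\mathcal Q$ consists of all laws, we simply call $h$ *solvable*. In this case $1\{\theta_0\notin\hat M_n\}$ is a consistent test, and $\operatorname{diam}\hat M_n$ is a vanishing, eventually valid error bound when the maximum point is unique. The next proposition adapts the level set method of [3], [16] and [2].

**Proposition 3.3**

*Suppose that there are statistics $L_n$ such that, a.s. under each $\mu\in\mathcal Q$, we have $L_n\to\beta_\mu$ and $L_n\le\beta_\mu$ for all large $n$. Then $h$ is solvable on $\mathcal Q$.*

**Proof.** Put $\hat M_n=\{\theta\mid h_n(\theta)\ge(L_n-n^{-1/4})\wedge h_n^*\}$.

(3.7): For $\theta\in M_\mu$, Hoeffding's inequality and the Borel–Cantelli lemma give $h_n(\theta)\ge\beta_\mu-n^{-1/4}\ge L_n-n^{-1/4}$ eventually a.s.

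(3.8): Points of $\hat M_n$ farthest from $M_\mu$ are approximating maximums, so their distance to $M_\mu$ tends to zero by (1.2). The other half of the claim follows by applying (3.7) to finite nets in $M_\mu$.

(3.9): Let $f$ be a continuous map of the Cantor set $C\subset[0,1]$ onto $\Theta$. Put $s_n=\min f^{-1}(\hat M_n)$ and $s=\min f^{-1}(M_\mu)$. Then $s_n$ is a statistic, since $s_n\le u$ means that $\hat M_n$ meets the compact set $f(C\cap[0,u])$. Almost surely, $s_n\le s$ eventually by (3.7), and $\liminf s_n\ge s$ by (3.8). Thus $\hat\theta_n=f(s_n)\to f(s)$. □

**Corollary 3.4**

*If there is a countable set $D=\{\delta_j\}$ with $\sup_DI_\mu=\beta_\mu$ for all $\mu\in\mathcal Q$, then $h$ is solvable on $\mathcal Q$. Such a set exists if $\Theta$ is countable, if all $I_\mu$ with $\mu\in\mathcal Q$ are continuous, or if $\mathcal Q$ is dominated.*

**Proof.** The probability that $\max_{j\le n}|h_n(\delta_j)-I_\mu(\delta_j)|>n^{-1/4}$ is at most $2ne^{-2\sqrt n}$. So we may take $L_n=\max_{j\le n}h_n(\delta_j)-n^{-1/4}$. In the first two cases let $D$ be $\Theta$ or a countable dense set, respectively. If a probability measure $\lambda$ dominates $\mathcal Q$, choose $D$ so that the functions $h(\cdot,\delta_j)$ are $L^1(\lambda)$-dense among all $h(\cdot,\theta)$. □

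## 4. The two models and final remarks

**1.** We begin with linear inequalities. For the positive parts we use the Vapnik–Chervonenkis inequality [17]. It states that if $h$ takes the values $0$ and $1$, and the vector $(h(x_j,\theta))_{j\le2n}$ takes at most $\Delta$ values as $\theta$ varies, for any $x_1,\dots,x_{2n}$, then:

$$P_\mu\big\{\sup_\Theta|h_n-I_\mu|>n^{-1/4}\big\}\le4\Delta\,e^{-\sqrt n/8}\qquad(n\ge4).\tag{4.1}$$

The measurability it requires follows from the joint measurability of $h$ on standard Borel spaces.

**Theorem 4.1**

*Let $\Theta$ be a non-empty compact convex subset of a separable real Hilbert space $H$, and let $h((a,b),\theta)=1\{\langle a,\theta\rangle\ge b\}$ on $S=H\times\mathbf R$.*

(4.2) *If $\Theta$ is finite-dimensional, then $h$ is solvable.*

(4.3) *If $\Theta$ is infinite-dimensional, then $h$ is full and has hidden peaks.*

**Proof.** (4.2): After projecting $a$ onto the span of $\Theta$, the functions $h(\cdot,\theta)$ are indicators of half-spaces in a fixed Euclidean space. Thus $\Delta$ grows polynomially in $n$, and Proposition 3.3 applies with $L_n=h_n^*-n^{-1/4}$.

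(4.3): We verify (2.1), (2.2) and (2.3) in turn.

*Step 1.* Let $a$ be a centered Gaussian vector in $H$ with injective covariance operator, and let $W$ be an independent standard normal variable. Let $\nu_\xi$ and $\nu_{\xi,m}$ be the laws of

$$(a,\langle a,\xi\rangle)\qquad\text{and}\qquad(a,\langle a,\xi\rangle+W/m).$$

The centered normal variable $\langle a,\theta-\xi\rangle$ is degenerate only for $\theta=\xi$, and $\langle a,\theta-\xi\rangle-W/m$ is never degenerate. Hence (2.1) holds with $c=\gamma=1/2$.

*Step 2.* Let $G\subset\Theta$ be open and $\theta_0\in G$. Choose $\theta_k\in\Theta$ so that the vectors $v_k=\theta_k-\theta_0$, $k\ge1$, are linearly independent. Let $\pi$ be the law of

$$\xi=\theta_0+\delta\sum_{k\ge1}2^{-k}V_kv_k,$$

where the $V_k$ are independent and uniform on $[0,1]$. Since $\Theta$ is compact and convex, $\pi$ is carried by $G$ for small $\delta>0$.

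Fix $n$, and let $\mathbf a=(a_1,\dots,a_n)$ consist of independent copies of $a$, independent of the $V_k$. The matrix $(\langle a_i,v_k\rangle)_{i,k\le n}$ has independent non-degenerate Gaussian rows, so it is a.s. invertible. Given $\mathbf a$, the vector $(\langle a_i,\xi\rangle)_{i\le n}$ is therefore an invertible linear image of $(V_1,\dots,V_n)$ plus an independent vector. Hence it has a density $f_{\mathbf a}$ on $\mathbf R^n$.

The norm in (2.2) equals $E\|f_{\mathbf a}*g_m-f_{\mathbf a}\|_{L^1}$, where $g_m$ is the density of $n$ independent $N(0,m^{-2})$ variables. The $g_m$ form an approximate identity, so this tends to zero by bounded convergence.

*Step 3.* Put $R=\max_\Theta|\theta|$, where $|\cdot|$ is the norm of $H$. Fix $a\in H$ and $\phi\in\mathbf R$, and define:

$$B=R|a|,\qquad\kappa(a)=\frac1{2+4B},\qquad g(u)=-\kappa(a)\cos(u+\phi)\quad(|u|\le B).$$

Then $|g(-B)|+\int_{-B}^B|g'|\le1/2$. For $b\in[-B,B]$, place mass $(g')^+(b)\,db$ at $(a,b)$ and mass $(g')^-(b)\,db$ at $(-a,-b)$. Place mass $\frac12+g(-B)-\int(g')^-$ at $(0,-1)$, and mass $\frac12-g(-B)-\int(g')^+$ at $(0,1)$. This defines a law, measurable in $(a,\phi)$. With $u=\langle a,\theta\rangle$, its information function is:

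$$\int_{-B}^u(g')^++\int_u^B(g')^-+\tfrac12+g(-B)-\int_{-B}^B(g')^-=\tfrac12-\kappa(a)\cos(\langle a,\theta\rangle+\phi).\tag{4.4}$$

Let $F\in K(\Theta)$ and $\theta'\in\Theta\setminus F$. By compactness there is an orthogonal projection $\Pi$ of finite rank with $\Pi\theta'\notin\Pi F$. Choose a smooth, compactly supported $w\ge0$ on $\Pi H$ that vanishes on $\Pi F$ and is positive at $\Pi\theta'$. Fourier inversion gives:

$$w(\Pi\theta)=\int_{\Pi H}\cos(\langle a,\theta\rangle+\phi(a))\,r(a)\,da,$$

with $r\ge0$ rapidly decreasing. Mix the laws of (4.4) with the probability density proportional to $r/\kappa$. The resulting information function is $\frac12-\varepsilon\,w\circ\Pi$ for some $\varepsilon>0$.

Countably many of the open sets $\{w\circ\Pi>0\}$ cover $\Theta\setminus F$. A mixture of the corresponding laws with positive weights has a continuous information function, equal to $1/2$ on $F$ and smaller elsewhere. For $F=\Theta$, take any $\nu_{\xi,m}$. □

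**Remark 4.1**

The laws of Step 3, and all laws in $\mathcal N$, give zero mass to $\{\langle a,\theta\rangle=b\}$ for each $\theta$. Under their mixtures $h(X_1,\cdot)$ is thus a.s. continuous at each given point. Its oscillation over a small ball then has small mean, and a finite cover gives $\sup_\Theta|h_n-I_\mu|\to0$ a.s. So the failures (1.6) and (1.7) occur at laws that satisfy the uniform law of large numbers.

**2.** We turn to maximization over a time set, in the setting of Section 4 of [15]. Let $A_k>0$ satisfy $A_0=1$ and $A_k^2\le A_{k-1}A_{k+1}$. The *Denjoy–Carleman class* $S$ consists of all $x\in C^\infty[0,1]$ for which there is $B$ with $\sup|x^{(k)}|\le B^{k+1}A_k$ for all $k$. It is a $\sigma$-compact subset of $C[0,1]$. The choice $A_k=(k!)^s$ gives the analytic functions for $s=1$ and the Gevrey classes for $s>1$.

We need two classical facts (see [10, Section 1.3]):

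(4.5) If $\sum A_{k-1}/A_k=\infty$, then $S$ is *quasianalytic*: a member that vanishes at a point together with all its derivatives is identically zero.

(4.6) If $e_0\ge e_1\ge\dots>0$ have finite sum $e$, there is a smooth probability density $u$ on $\mathbf R$, supported in $[0,e]$, with $|u^{(k)}|\le2^k/(e_0\cdots e_k)$ for all $k$.

**Theorem 4.2**

*Let $\Theta=[0,1]$, let $S$ be as above, and let $h(x,t)=1\{x(t)\ge0\}$.*

(4.7) *If $\sum A_{k-1}/A_k=\infty$, then $h$ is solvable.*

(4.8) *If $\sum A_{k-1}/A_k<\infty$, then $h$ is full and has hidden peaks. Moreover, every continuous $L:[0,1]\to[0,1)$ is the common information function of a class $\mathcal P(\mu_0,\alpha)$.*

**Proof.** (4.7): By (4.5) and Rolle's theorem, each non-zero $x\in S$ has a finite number $N(x)$ of zeros. Put $N(0)=0$. The map $N$ is Borel, since having at least $k$ zeros is an $F_\sigma$ condition.

Apply (4.1) to the criterion $h(x,t)1\{N(x)\le n\}$. Any $2n$ functions contribute at most $2n^2$ relevant zeros, so $\Delta\le4n^2+1$. The information function of this criterion lies between $I_\mu-\mu\{N>n\}$ and $I_\mu$. Hence Proposition 3.3 applies with:

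$$L_n=\max_t\frac1n\sum_{j=1}^nh(X_j,t)1\{N(X_j)\le n\}-n^{-1/4}.$$

(4.8): We first represent closed sets by members of $S$, and then construct suitable random closed sets.

*Step 1.* Use (4.6) with $e_0=\delta$ and $e_k=\delta\wedge(A_{k-1}/A_k)$. Then $e\to0$ as $\delta\to0$. Only finitely many $e_k$ differ from $A_{k-1}/A_k$, so a positive multiple of $u$ satisfies $|u^{(k)}|\le2^kA_k$ for all $k$.

Let $u_1,u_2,\dots$ enumerate the rational translates of these multiples for $\delta=1,1/2,1/3,\dots$, and let $J_j$ be the corresponding translate of $[0,e]$. For a closed, possibly empty, set $Z\subset[0,1]$ put:

$$x_Z=-\sum_{j:\,J_j\cap Z=\emptyset}2^{-j}u_j.$$

Then $x_Z\in S$, it vanishes on $Z$, and it is negative off $Z$. Thus $h(x_Z,t)=1_Z(t)$. For the random sets below, the events $\{J_j\cap Z=\emptyset\}$ are measurable by compactness. So $x_Z$ has a law on $S$, whose information function is $P\{t\in Z\}$.

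If $L:[0,1]\to[0,1]$ is continuous and $V$ is uniform on $[0,1]$, then $Z=\{L\ge V\}$ gives the information function $L$. Taking $L=1-d(\cdot,F)$ proves (2.3).

*Step 2.* For $k\ge3$ let $\ell_k=1/(k\log k)$, and let $U_k$ be independent and uniform on $[-1/2,3/2]$. Denote the law of $U=(U_k)$ by $\Lambda$, and put:

$$Z(U)=[0,1]\setminus\bigcup_{k\ge3}(U_k-\ell_k,\,U_k+\ell_k).$$

The $k$-th interval covers a given point of $[0,1]$ with probability $\ell_k<1/3$.

Let $\Lambda_\xi$ be the product law under which each $U_k$ is conditioned on $|U_k-\xi|\ge\ell_k$. Let $\Lambda_{\xi,m}$ be the law under which this is done only for $k\le m$. Define $\nu_\xi$ and $\nu_{\xi,m}$ as the corresponding laws of $x_{Z(U)}$.

Since $\sum\ell_k=\infty$, the Borel–Cantelli lemma shows that under $\Lambda_{\xi,m}$ each given point is a.s. covered. Under $\Lambda_\xi$ the point $\xi$ is never covered. Any $t\ne\xi$ is a.s. covered, because for large $k$ the $k$-th interval covers it with probability $\ell_k/(1-\ell_k)$. This proves (2.1) with $c=0$ and $\gamma=1$. The last claim of (4.8) follows by applying Step 1 to $L/(1-\alpha)$ for small $\alpha$.

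*Step 3.* Let $\pi$ be uniform on an interval contained in a given non-empty open set. The density of $\Lambda_{\xi,m}$ with respect to $\Lambda$ is:

$$w_m(\xi,U)=\prod_{3\le k\le m}\frac{1\{|U_k-\xi|\ge\ell_k\}}{1-\ell_k}.$$

For $s\ne t$, the expectation $E\,w_m(s,U)w_m(t,U)$ is a product over $k$. If $2\ell_k\le|s-t|$, its $k$-th factor is $(1-2\ell_k)/(1-\ell_k)^2\le1$. Otherwise $k<2/|s-t|$, and the factor is at most $1/(1-\ell_k)\le e^{2\ell_k}$. Since $\sum_{3\le k\le K}\ell_k\le\log\log K-\log\log2$ for $K\ge2$, we obtain:

$$E\,w_m(s,U)w_m(t,U)\le\Big(\log_2\frac2{|s-t|}\Big)^2.\tag{4.9}$$

Fix $n$. The mixture $Q_m=\int\Lambda_{\xi,m}^{\,n}\,\pi(d\xi)$ has the following density with respect to $\Lambda^n$:

$$W_m=\int\prod_{i=1}^nw_m(\xi,U^{(i)})\,\pi(d\xi).$$

These densities form a martingale for $\mathcal F_m=\sigma(U_k^{(i)}\mid k\le m,\ i\le n)$. By (4.9):

$$\sup_mEW_m^2\le\iint\Big(\log_2\frac2{|s-t|}\Big)^{2n}\pi(ds)\,\pi(dt)<\infty.$$

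Hence $W_m\to W_\infty$ in $L^1(\Lambda^n)$. The mixture $Q=\int\Lambda_\xi^{\,n}\,\pi(d\xi)$ agrees with $Q_m$, and therefore with $W_\infty\Lambda^n$, on each $\mathcal F_m$. Thus $Q=W_\infty\Lambda^n$ and $\|Q_m-Q\|\to0$. Passing to image measures does not increase total variation, so (2.2) follows. □

Theorems 4.1 and 4.2, together with Theorems 2.2, 3.1 and 3.2, prove (1.5)–(1.7).

**Corollary 4.3**

*All criteria on a compact metric space $\Theta$ are solvable if and only if $\Theta$ is countable. If $\Theta$ is uncountable, there is a criterion for which no statistic converges in probability to $M_\mu$ under every law, and none converges in probability to a point of $M_\mu$ under every law.*

**Proof.** The countable case is contained in Corollary 3.4. An uncountable $\Theta$ contains a Cantor set $C$. By Tietze's theorem there is a continuous $f:\Theta\to[0,1]$ with $f(C)=[0,1]$. With $h$ from (4.8), consider the criterion $\frac12(1+h(x,f(\theta)))1_C(\theta)$. Its set of maximum points is $C\cap f^{-1}(M_\mu)$, where $M_\mu$ refers to $h$. Applying $f$ to a statistic of either kind contradicts Remark 3.1 or Remark 2.1. □

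**Example 4.1**

Take a Gevrey class with $s>1$ and $L(t)=\frac12-(t-\frac12)^2$. Let $T_n$ be any estimator that is consistent whenever the maximum time is unique. By (3.5) and (3.6), there is a law with $I_\mu=L$ under which $|T_n-\frac12|>1/\log\log n$ with probability tending to one along a subsequence, and no normalization of $T_n-\frac12$ has a non-degenerate normal limit.

On the other hand, by Hoeffding's inequality a maximizer of $h_n$ over the grid $\{j/n\}$ has error $O(n^{-1/8})$ a.s. under every law with $I_\mu=L$. The slow convergence of $T_n$ is therefore caused by its consistency under the other laws.

**3.** The question of comparing the two groups of sufficient conditions in [15] is left open there. Our results give one difference between them. Theorems 3.4–3.6 of [15] rest on the convergence of suprema of $h_n$ to suprema of $I_\mu$ over a countable set $D$. If $h_n^*\to\sup_DI_\mu$ a.s. throughout a class of laws, with the same $D$, then $\sup_DI_\mu=\beta_\mu$, and Corollary 3.4 recovers all of $M_\mu$. Under the hypotheses of Theorem 3.3 of [15] alone, this can be impossible.

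**4.** Corollary 3.4 also marks the scope of the lower bounds. They require an undominated class of laws in which some information functions are discontinuous. Nor can the assumption on $\mathcal K$ in Theorem 3.1 simply be dropped: if $\mathcal K$ is countable, one point from each of its members gives a set $D$, and $M_\mu$ becomes estimable. Finally, we have characterized solvability within the two families above. We do not claim a characterization for an arbitrary criterion.
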